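\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1:}}

\begin{document}
\title[Minimax Risk of Nonregular Parameters]{The Minimax Risk of Nonregular Parameters and the Limits of Plug-in Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a nondifferentiable transform of a regular parameter, Song (2014a,b) stated that a plug-in estimator with a constant bias adjustment is locally asymptotically minimax among all estimators. This paper shows that the statement is false in general, identifies the correct minimax risk under weaker assumptions, and compares the two. First, under squared error loss, the stated formula is correct if and only if the unadjusted plug-in estimator attains the largest efficiency bound over the smooth points of the limit problem. Otherwise an explicit rule does strictly better. The characterization extends to convex losses for piecewise linear transforms. For a maximum of tied parameters with equal variances, the formula holds exactly when there are at most two of them. Second, in dimension $d$ the formula overstates the minimax squared error by at most a factor of order $\sqrt d$, and this order is attained. Third, for the maximum of $d$ tied parameters with identity covariance, the minimax root mean squared error is $\frac12(\sqrt{2\log d}-\sqrt{\log\log d})+o(1)$, whereas the best constant adjustment gives $\frac12\sqrt{2\log d}+o(1)$.

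\medskip\noindent\textsc{Key words.} Nonregular Parameters; Directional Differentiability; Local Asymptotic Minimax Risk; Plug-in Estimators; Bias Adjustment.
\end{abstract}
\maketitle

\section{Introduction}

For a differentiable parameter, the theory of H\'ajek (1972) and Le Cam (1986) supplies both a risk bound and a simple way of reaching it, which is to plug in an efficient estimator. Many parameters in econometrics fall outside this theory. Examples are the largest of several treatment effects and the intersection bounds of Chernozhukov, Lee and Rosen (2013). Such parameters have neither regular nor locally asymptotically unbiased estimators (Hirano and Porter (2012)), but one can still ask for the smallest local maximal risk.

Song (2014a,b) studied this question for
\begin{equation}\label{par}
\theta=(f\circ g)(\beta),
\end{equation}
where $\beta\in\R^d$ is regular, $g$ is translation-scale equivariant, and $f$ may have kinks. Theorems 1 and 2 of Song (2014b) state that the local asymptotic minimax risk over all estimators is a one-dimensional infimum $B^*=\inf_cB(c)$, attained by an estimator $f(g(\tilde\beta)+\hat c/\sqrt n)$ with $\tilde\beta$ efficient.\footnote{Statement numbers refer to the arXiv versions. To my knowledge a corrigendum to Song (2014a) has been circulated, which I have not been able to consult. No priority is claimed for noticing that the original argument needs a restriction on the estimators.}

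Later work has taken two routes. Fang (2014) and Ponomarev (2022) treat general directionally differentiable maps and establish optimality within classes of adjusted plug-in estimators. Takatsu and Kuchibhotla (2024) give lower bounds that apply to all estimators of nonsmooth functionals and recover the sharp constant in regular problems. In a separate literature, plug-in estimators of norms are known to be rate-suboptimal in high dimensions; see Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Collier, Comminges and Tsybakov (2017). These results do not determine, for a given transform in a given dimension, whether an adjusted plug-in estimator is optimal among all estimators.

This paper answers that question and measures the cost of plugging in. Theorems 1 and 2 identify the local asymptotic minimax risk $V$, assuming of $f$ only continuity and one-sided derivatives at one point. This step follows Le Cam's method of limit experiments. The main results concern the value of $V$. They involve a third quantity $V_0$, the largest classical efficiency bound over the smooth points of the limit problem, which satisfies $V_0\le V\le B^*$.

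First, there is a dichotomy (Theorems 3 and 4):
\[
\text{either}\quad V_0=V=B^*=B(0),\qquad\text{or}\quad V<B^*.
\]
It holds for every $g$ under squared error loss, and for piecewise linear $g$ under convex losses of polynomial growth. Thus whenever a constant bias adjustment helps at all, the adjusted estimator is not minimax. The formula $V=B^*$ already fails for the maximum of three normal means. Second, under squared error loss,
\[
V\ge \frac{B^*}{1+5\sqrt{d+2}},
\]
and the order $\sqrt d$ cannot be reduced (Theorem 5). Third, for the maximum of many parameters, Theorem 6 finds the minimax $L_p$ error up to an additive $o(1)$, with an explicit rule that attains it.

Section 2 gives the setting, and Section 3 identifies the minimax risk. Section 4 contains the main results, and Section 5 concludes. All proofs are in the Appendix.

As for notation, $x+c$ means $x+c\mathbf 1_d$ when $x\in\R^d$ and $c\in\R$. We write $x_{(1)}\ge x_{(2)}$ for the two largest entries of $x$, and $u_+=\max\{u,0\}$. The variable $N$ is standard normal with distribution function $\Phi=1-\bar\Phi$. The density of $N(0,tI)$ is $\varphi_t$, with the dimension clear from the context, and $\varphi=\varphi_1$.

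\section{Transforms of a Regular Parameter}

\subsection{The Transforms}

Let $\beta_0$ be the value of $\beta$ at which we localize.

\head{Assumption 1} (i) The map $g:\R^d\to\R$ is Lipschitz, and $g(x+c)=g(x)+c$ and $g(ux)=ug(x)$ for $c\in\R$ and $u\ge0$. The limit $\tilde g_0(z)\equiv\lim_{t\downarrow0}\{g(\beta_0+tz)-g(\beta_0)\}/t$ exists for every $z$.

\noindent(ii) The map $f:\R\to\R$ is continuous and has finite right and left derivatives $f'_+$ and $f'_-$ at $g(\beta_0)$.\bigskip

Song (2014b) requires in addition that $f$ be Lipschitz, with a Lipschitz derivative off a finite set. Put
\[
a\equiv\max\{|f'_+|,|f'_-|\},
\]
which is his $\bar f'(g(\beta_0))$. The map $\tilde g_0$ inherits the Lipschitz and equivariance properties of $g$, and the convergence defining it is uniform on bounded sets. Let $\phi\equiv f\circ g$ and $f_0(u)\equiv f'_+u_+-f'_-(-u)_+$. Then, uniformly on bounded sets,
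\begin{equation}\label{dd}
\sqrt n\{\phi(\beta_0+z/\sqrt n)-\phi(\beta_0)\}\to\psi_0(z)\equiv f_0(\tilde g_0(z)).
\end{equation}

We call a continuous map \emph{piecewise linear} if at each point it agrees with one of finitely many linear maps. If $g$ is built from maxima, minima and linear combinations, then $\tilde g_0$ is piecewise linear.

\subsection{Local Asymptotic Normality}

The data have law $P_{n,h}$, where $h$ ranges over a dense linear subspace $H$ of a Hilbert space $\bar H$. The corresponding value of $\beta$ is $\beta_n(h)$, with $\beta_n(0)=\beta_0$. Let $\zeta$ be the centered Gaussian process on $\bar H$ with covariance $\langle h,h'\rangle$.

\head{Assumption 2} (i) Under $P_{n,0}$, the ratios $dP_{n,h}/dP_{n,0}$ converge in distribution to $\exp\{\zeta(h)-\|h\|^2/2\}$, jointly over finite sets of $h$.

\noindent(ii) There are $\dot\beta_1^*,\dots,\dot\beta_d^*\in\bar H$ with invertible Gram matrix $\Sigma$ such that $\sqrt n(\beta_n(h)-\beta_0)\to\dot\beta(h)\equiv(\langle\dot\beta^*_k,h\rangle)_{k=1}^d$ for each $h\in H$.\bigskip

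This covers the i.i.d.\ setting of Song (2014b). Throughout, $Z\sim N(0,\Sigma)$.

\section{The Local Asymptotic Minimax Risk}

\subsection{Loss Functions and Risk Bounds}

We allow the following losses.

\head{Assumption 3} The map $\tau:[0,\infty)\to[0,\infty)$ is nondecreasing and nonconstant, $\tau(0)=0$, and $\tau_M\equiv\min\{\tau,M\}$ is Lipschitz for every $M>0$.\bigskip

Estimators may be randomized. With $H_{n,b}\equiv\{h\in H:\|\beta_n(h)-\beta_0\|\le b/\sqrt n\}$, the local maximal risk is
\[
\mathcal R_{n,b,M}(\hat\theta)\equiv\sup_{h\in H_{n,b}}\E_h\,\tau_M\big(\sqrt n\,|\hat\theta-\phi(\beta_n(h))|\big).
\]
A \emph{rule} is a measurable map $\delta(x,w)$ on $\R^d\times[0,1]$. We omit $w$ when it is not used. With $W$ uniform on $[0,1]$ and independent of $Z$, define
\[
\mathcal V(\psi)\equiv\inf_\delta\sup_{r\in\R^d}\E\,\tau(|\delta(r+Z,W)-\psi(r)|),\qquad V\equiv\mathcal V(a\tilde g_0).
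\]
The bound proposed by Song (2014b) is
\[
B^*\equiv\inf_{c\in\R}B(c),\qquad B(c)\equiv\sup_{r\in\R^d}\E\,\tau\big(a|\tilde g_0(r+Z)-\tilde g_0(r)+c|\big).
\]
Finally, let
\[
V_0\equiv\E\,\tau(L|N|),\qquad L^2\equiv a^2\sup_x\nabla\tilde g_0(x)'\,\Sigma\,\nabla\tilde g_0(x),
\]
where $x$ ranges over the points of differentiability. By Rademacher's theorem, $L$ is the Lipschitz constant of $a\tilde g_0$ for the norm $\|\Sigma^{-1/2}x\|$.

\subsection{The Lower Bound and Its Attainment}

The valid counterpart of Theorem 1 of Song (2014b) is the following.

\head{Theorem 1} \textit{Under Assumptions 1--3, $V_0\le V\le B^*$, and every sequence of estimators satisfies}
\[
\sup_{M,b}\ \liminf_{n\to\infty}\mathcal R_{n,b,M}(\hat\theta)\ge V.
\]

To reach $V$ we need an efficient estimator $\tilde\beta$ and a positive semidefinite estimator $\hat\Sigma$. The next condition is weaker than Assumption 3 of Song (2014b).

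\head{Assumption 4} For each $b$ and each sequence $h_n\in H_{n,b}$, under $P_{n,h_n}$, we have $\sqrt n(\tilde\beta-\beta_n(h_n))\to Z$ in distribution and $\hat\Sigma\to\Sigma$ in probability.\bigskip

Fix $M,K,A>0$, and let $Q\equiv[0,K]^d$. Let $\delta_1,\delta_2,\dots$ be uniformly dense among the continuous rules with compact support. For $\gamma\in C(Q)$, a covariance matrix $S$, and $\xi\sim N(0,I_d)$ independent of $W$, define risks and probability weights by
\begin{gather*}
\rho_j(\gamma,S)\equiv\sup_{u\in Q}\E\,\tau_M(|\delta_j(u+S^{1/2}\xi,W)-\gamma(u)|),\\
p_j(\gamma,S)\propto2^{-j}\exp\{-A\rho_j(\gamma,S)\}.
\end{gather*}
Write $\gamma_{n,q}(u)\equiv\sqrt n\{\phi((q+u)/\sqrt n)-\phi(q/\sqrt n)\}$.

Draw $U$ uniformly from $[0,K)^d$, and let $\hat q$ be the point of $U+K\mathbf Z^d$ for which $\sqrt n\tilde\beta-\hat q\in[0,K)^d$. Draw $J$ with probabilities $p_j(\gamma_{n,\hat q},\hat\Sigma)$, draw $W$ independently, and set
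\[
\hat\theta_{M,K,A}\equiv\phi(\hat q/\sqrt n)+n^{-1/2}\delta_J(\sqrt n\tilde\beta-\hat q,W).
\]
This estimator uses no knowledge of $\beta_0$, $\tilde g_0$, $a$ or $\Sigma$.

\head{Theorem 2} \textit{Under Assumptions 1--4, for every $M>0$,}
\[
\limsup_{K\to\infty}\ \limsup_{A\to\infty}\ \sup_b\ \limsup_{n\to\infty}\mathcal R_{n,b,M}(\hat\theta_{M,K,A})\le V.
\]

Hence $V$ is the local asymptotic minimax risk.

\section{Plug-in Estimators and the Minimax Risk}

Assumptions 1--3 are maintained in this section. We also take $a>0$, since otherwise $V_0=V=B^*=0$.

\subsection{When Is a Plug-in Estimator Minimax?}

The answer depends only on the risk of the unadjusted estimator.

\head{Theorem 3} \textit{Suppose that either} (a) \textit{$\tau(x)=x^2$, or} (b) \textit{$\tau$ is convex with at most polynomial growth and $\tilde g_0$ is piecewise linear. Then}
\[
V=B^*\quad\Longleftrightarrow\quad B^*=V_0\quad\Longleftrightarrow\quad B(0)=V_0.
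\]
\textit{In case} (a), \textit{there is $c_d>0$, depending only on $d$, such that}
\begin{equation}\label{gap}
c_d\,\frac{(B^*-V_0)^3}{(B^*)^2}\ \le\ B^*-V\ \le\ B^*-V_0.
\end{equation}

When the equivalent conditions hold, $f(g(\tilde\beta))$ is itself locally asymptotically minimax under Assumption 4, because by (\ref{dd}) its limiting local risk is at most $B(0)$.

Case (a) comes from a more general result, which does not use translation equivariance.

\head{Theorem 4} \textit{Let $\psi:\R^d\to\R$ be Lipschitz, with $\psi(ux)=u\psi(x)$ for $u\ge0$. Let $\delta:\R^d\to\R$ have Lipschitz constant $\Lambda$ for the norm $\|\Sigma^{-1/2}x\|$, and suppose that}
\[
\Lambda^2<R\equiv\sup_r\E\{\delta(r+Z)-\psi(r)\}^2<\infty.
\]
\textit{Then for some $t,\kappa\in(0,1)$, the rule}
\begin{equation}\label{imp}
\delta(x)+\kappa\left\{\sqrt{1-t}\ \delta\Big(\frac{x}{\sqrt{1-t}}\Big)-\E\,\delta(x+\sqrt t\,Z)\right\}
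\end{equation}
\textit{has maximal mean squared error strictly less than $R$.}\bigskip

For $\delta=\psi+c$, the rule (\ref{imp}) shrinks $c$ and subtracts a fraction of $\E\psi(x+\sqrt tZ)-\psi(x)$. This is a parametric bootstrap estimate of bias at a reduced noise level. Corrections of this form are familiar, for instance from the simulation-extrapolation method of Cook and Stefanski (1994). The theorem shows that one of them always lowers the worst-case risk when $R>\Lambda^2$.

The theorem also covers the rules $\psi(x+v)+c$ that arise as limits of the estimators of Fang (2014) and Ponomarev (2022). Such a rule can be minimax only if its risk does not exceed the squared Lipschitz constant of $\psi$.

\head{Corollary 1} (i) \textit{If $d\le2$, or if $g=\max$ and at most two entries of $\beta_0$ are maximal, then $V_0=V=B^*=B(0)$ for every loss.}

\noindent(ii) \textit{Let $g=\max$, and let $\tau$ be convex with at most polynomial growth. Suppose that, among the indices $j$ at which $\beta_0$ is maximal, the largest value of $\Sigma_{jj}$ occurs at least three times. Then $V<B^*$, whatever the correlations.}\bigskip

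Part (i) agrees with the two-sample results of Blumenthal and Cohen (1968) and Example 6 of Song (2014a).

\subsection{The Size of the Gap}

Although $B^*$ is not a lower bound, it becomes one after division by a factor of order $\sqrt d$.

\head{Theorem 5} \textit{Let $\tau(x)=x^2$.}

\noindent(i) \textit{For all $f$, $g$, $\beta_0$ and $\Sigma$, we have $B^*\le B(0)\le(1+5\sqrt{d+2})\,V$.}

\noindent(ii) \textit{Let $d\ge3$, $f(u)=u$, $\beta_0=0$, $\Sigma=I_d$, and $g(x)=\bar x+\|x-\bar x\|$, where $\bar x$ is the average of the entries of $x$. Then $B^*\ge(d-2)/4$ and $V\le\sqrt{2d}+5$.}\bigskip

Thus the supremum of $B^*/V$ in dimension $d$ is of exact order $\sqrt d$. The rate in (ii) is the known one for estimating a Euclidean norm (Collier, Comminges and Tsybakov (2017)). Part (i) shows that no transform is worse, up to a constant.

\subsection{The Maximum of Many Parameters}

For the leading example, $V$ can be evaluated precisely when $d$ is large.

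\head{Theorem 6} \textit{Let $f(u)=u$, $g=\max$, $\Sigma=I_d$, and $\tau(x)=x^p$ with $p>1$ fixed. Suppose that all entries of $\beta_0$ are equal. Then, as $d\to\infty$,}
\begin{align*}
V^{1/p}&=\tfrac12\sqrt{2\log d}-\tfrac12\sqrt{\log\log d}+o(1),\\
(B^*)^{1/p}&=\tfrac12\sqrt{2\log d}+o(1).
\end{align*}
\textit{With $\lambda\equiv\sqrt{2\log d}$ and $s\equiv\sqrt{2\log\lambda}$, the first expansion is attained by}
\begin{equation}\label{gaprule}
\delta(x)=x_{(1)}-\frac{\lambda+s}{2}\,1\{x_{(1)}-x_{(2)}\le s^{-1/2}\}.
\end{equation}

In particular $B^*-V\to\infty$. The rule (\ref{gaprule}) corrects for bias only when the runner-up is close to the winner. Gaps between the top observations also drive the confidence intervals of Andrews, Kitagawa and McCloskey (2024) and Shi and Barber (2026). Our proof uses the truncated normal conditioning of that literature. The lower bound uses the truncated second moment method of sparse detection (Ingster (1997)).

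\subsection{Discussion}

The failure of the formula $V=B^*$ is not caused by truncating the loss. Take i.i.d.\ observations $Y_i\sim N(\beta,I_3)$, with $\theta=\max(\beta)$, $\beta_0=0$ and squared error loss. All assumptions of Song (2014b) hold, and the Gaussian problem is exact for each $n$. By Corollary 1(ii) there is a rule $\delta$ with maximal risk below $B^*$, and by Theorem 4 it can be taken of the form (\ref{imp}). The estimator $n^{-1/2}\delta(\sqrt n\,\bar Y)$ has that same normalized maximal risk at every sample size.

The earlier bound rests on Lemma 3 of Song (2014a). In that lemma the limiting error has the form $\tilde g_0(Z+r)-\tilde g_0(r)+w$, where $w$ is independent of $Z$ and its law does not depend on $r$. The corrections in (\ref{imp}) and (\ref{gaprule}) are functions of $r+Z$ and are not of this form. The upper bound in Theorem 2 of Song (2014b) is not contradicted.

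\section{Conclusion}

For the parameters (\ref{par}), the local asymptotic minimax risk is the value $V$ of a Gaussian problem over all rules. Under the conditions of Theorem 3, a constant bias adjustment reaches $V$ only when no adjustment is needed. Under squared error loss it can miss $V$ by a factor of order $\sqrt d$, and by no more. Two questions remain open here: whether Theorem 3 holds for nonconvex losses, and what the exact value of $V$ is for the maximum of a fixed number $d\ge3$ of means.

\section{Appendix: Mathematical Proofs}

We use three standard results.

\medskip\noindent(F1) If $F$ is $\Lambda$-Lipschitz and $\xi\sim N(0,I)$, then $\operatorname{Var}F(\xi)\le\Lambda^2$ and $P\{|F(\xi)-\E F(\xi)|>u\}\le2e^{-u^2/(2\Lambda^2)}$ (Boucheron, Lugosi and Massart (2013), Theorems 3.20 and 5.6).

\medskip\noindent(F2) If $\psi$ is linear, then $\mathcal V(\psi)=\E\tau(|\psi(Z)|)$ (van der Vaart (1998), Proposition 8.6).

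\medskip\noindent(F3) Consider a dominated experiment with a compact metric action space and a nonnegative loss that is lower semicontinuous in the action. The minimax risk over randomized rules equals the supremum of the Bayes risks of finitely supported priors (Le Cam (1986), Chapter 2; Strasser (1985), Section 46).

\medskip
We apply (F3) with action space $[-\infty,\infty]$. The actions $\pm\infty$ receive the loss $\sup\tau$, so they can be replaced by $0$. For a prior $\pi$ with masses $\pi_i$ at $r_1,\dots,r_m$, put
\[
\Psi(v,l)\equiv\min_{y}\sum_i\pi_il_i\,\tau(|y-v_i|),\qquad v\in\R^m,\ l\in[0,\infty)^m.
\]
The minimum can be restricted to $y\in[\min v,\max v]$. Hence $\Psi$ is continuous, and for $v$ in a bounded set it is unchanged when $\tau$ is replaced by $\tau_M$ with $M$ large. By (F3), $\mathcal V(\psi)=\sup_\pi\mathcal B(\pi,\psi)$, where
\[
\mathcal B(\pi,\psi)\equiv\E\,\Psi\Big(\big(\psi(r_i)\big)_i,\ \big(e^{r_i'\Sigma^{-1}Z-r_i'\Sigma^{-1}r_i/2}\big)_i\Big).
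\]
This Bayes risk is continuous in $(\psi(r_i))_i$. It is unchanged by adding a constant to $\psi$, by changing the sign of $\psi$, and by translating $\pi$ and $\psi$ together.

\head{Lemma A1} \textit{Under Assumptions 1--3,} (i) $\mathcal V(\psi_0)=V$, (ii) $V_0\le V\le B^*$, \textit{and} (iii) $B(c)\ge\E\tau(|LN+ac|)$ \textit{for all $c$.}

\head{Proof} The case $a=0$ is trivial. Let $a>0$ and $\psi=a\tilde g_0$.

(i) If $\delta$ is a rule for $\psi$, then $|f_0(\delta/a)-\psi_0(r)|\le|\delta-\psi(r)|$. So $\mathcal V(\psi_0)\le V$. Conversely, translate a finite prior $\pi$ far along $\mathbf 1_d$ if $a=|f'_+|$, and far along $-\mathbf 1_d$ otherwise. On the support of the translate $\pi'$, either $\psi_0=\psi$ or $\psi_0=-\psi$. By translation equivariance, $\mathcal B(\pi',\psi_0)=\mathcal B(\pi',\psi)=\mathcal B(\pi,\psi)$. Take the supremum over $\pi$.

(ii) The rule $\psi+ac$ has maximal risk $B(c)$, so $V\le B^*$. If $\psi$ is differentiable at $x$, scale equivariance gives
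\begin{equation}\label{tan}
\psi(ux+r)-\psi(ux)\to\nabla\psi(x)'r\quad\text{as }u\to\infty.
\end{equation}
Translating finite priors by $ux$ shows that $V\ge\mathcal V(r\mapsto\nabla\psi(x)'r)$. Apply (F2) and take the supremum over $x$.

(iii) By (\ref{tan}) and Fatou's lemma, $B(c)\ge\E\tau(|\nabla\psi(x)'Z+ac|)$. Let $\nabla\psi(x)'\Sigma\nabla\psi(x)\to L^2$ and use Fatou's lemma again. $\blacksquare$

\head{Proof of Theorem 1} Fix a finite prior $\pi$ and $h_1,\dots,h_m\in H$. If $b>\max_i\|\dot\beta(h_i)\|$, all $h_i$ eventually lie in $H_{n,b}$. By (\ref{dd}),
\[
v_{n,i}\equiv\sqrt n\{\phi(\beta_n(h_i))-\phi(\beta_0)\}\to\psi_0(\dot\beta(h_i)).
\]
Bound the maximal risk below by the $\pi$-average over the $h_i$, and discard the parts of $P_{n,h_i}$ that are singular to $P_{n,0}$. For large $M$ and $n$ this gives
\[
\mathcal R_{n,b,M}(\hat\theta)\ge\E_0\Psi\big(v_n,(dP_{n,h_i}/dP_{n,0})_i\big).
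\]
By the portmanteau theorem, the left side of the inequality in Theorem 1 is at least
\[
\E\,\Psi\Big(\big(\psi_0(\dot\beta(h_i))\big)_i,\ \big(e^{\zeta(h_i)-\|h_i\|^2/2}\big)_i\Big).
\]
By Fatou's lemma this expression is lower semicontinuous on $\bar H^m$, so the bound extends to $h_i\in\bar H$. At $h_i=\sum_k(\Sigma^{-1}r_i)_k\dot\beta_k^*$ it equals $\mathcal B(\pi,\psi_0)$. Take the supremum over $\pi$ and apply Lemma A1. $\blacksquare$

\head{Proof of Theorem 2} Assume $V<\infty$. Let $\mathcal G\subset C(Q)$ consist of the maps $v\mapsto\psi_0(z+v)-\psi_0(z)$, $z\in\R^d$.

Every rule is an almost everywhere limit of members of $\{\delta_j\}$, and the densities of $u+Z$, $u\in Q$, have an integrable envelope. Translating a nearly minimax rule for $\psi_0$ and using Lemma A1(i), we obtain $\inf_j\rho_j(\gamma,\Sigma)\le V$ for each $\gamma\in\mathcal G$. The set $\mathcal G$ is totally bounded by the Arzel\`a--Ascoli theorem, and the maps $\rho_j(\cdot,\Sigma)$ share a Lipschitz constant. So, given $\epsilon>0$, there is $j_0$ such that $\min_{j\le j_0}\rho_j(\gamma,\Sigma)\le V+\epsilon$ on $\mathcal G$. Since $\sum_jp_j\log(2^jp_j)\ge0$, at $(\gamma,\Sigma)$ with $\gamma\in\mathcal G$ we have
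\begin{equation}\label{gibbs}
\sum_jp_j\rho_j\le-\frac1A\log\sum_j2^{-j}e^{-A\rho_j}\le V+\epsilon+\frac{j_0\log2}{A}.
\end{equation}

Take any $h_n\in H_{n,b}$. Passing to a subsequence, assume $\sqrt n(\beta_n(h_n)-\beta_0)\to r$. Put $Z_n=\sqrt n(\tilde\beta-\beta_n(h_n))$. Write $\sqrt n\beta_n(h_n)=q_n+u$, with $q_n\in U+K\mathbf Z^d$ and $u\in[0,K)^d$. Then $u$ is uniform and independent of the data, so
\[
P\{\hat q\ne q_n\}\le\E\min\{1,\|Z_n\|_1/K\}.
\]
Replacing $\hat q$ by $q_n$ in the estimator therefore changes the limiting risk by at most $M\E\|Z\|_1/K$.

After this replacement the normalized error is $\delta_J(u+Z_n,W)-\gamma_{n,q_n}(u)$. Condition on $u$. By (\ref{dd}), $\gamma_{n,q_n}$ converges uniformly to the element $\gamma\in\mathcal G$ with $z=r-u$. The weights $p_j$ are continuous in $(\gamma,S)$ and bounded by $e^{AM}2^{-j}$. By Assumption 4, the conditional risk converges to
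\[
\sum_jp_j(\gamma,\Sigma)\,\E\tau_M(|\delta_j(u+Z,W)-\gamma(u)|),
\]
which is bounded by (\ref{gibbs}). Integrating over $u$, the limiting risk is at most
\[
V+\epsilon+\frac{j_0\log2}{A}+\frac{M\E\|Z\|_1}{K},
\]
whatever $b$ is. Let $A\to\infty$, then $\epsilon\to0$, and then $K\to\infty$. $\blacksquare$\bigskip

In the proofs of Theorems 3--5 we change variables by $x\mapsto\Sigma^{-1/2}x$. Then $Z\sim N(0,I_d)$, and Lipschitz constants are Euclidean. Theorem 4 is proved first.

\head{Proof of Theorem 4} Let $0<t\le1/4$ and $\sigma=\sqrt{1-t}$, and write $\Gamma(x)$ for the expression in braces in (\ref{imp}). For every $r$,
\[
|\delta(r)-\psi(r)|\le\sqrt R+\Lambda\E\|Z\|\le\sqrt R(1+\sqrt d).
\]
Since $\sigma\psi(x/\sigma)=\psi(x)$ and $\delta$ is Lipschitz, it follows that $\Gamma$ is bounded. Fix $r$, and put
\[
F(z)=\delta(r+z)-\psi(r),\qquad G(z)=\sigma\delta((r+z)/\sigma)-\psi(r).
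\]
Then $|F(z)|\le\sqrt R(1+\sqrt d+\|z\|)$. Homogeneity of $\psi$ gives
\[
\int G^2\varphi_{1-t}=\sigma^2\,\E\{\delta(r/\sigma+Z)-\psi(r/\sigma)\}^2\le(1-t)R.
\]

Let $\xi$ be an independent copy of $Z$, so that $\Gamma(r+z)=G(z)-\E F(z+\sqrt t\xi)$. Put $T_1=\E\{F(Z+\sqrt t\xi)-F(Z)\}^2$. We have
\begin{gather*}
2FG\varphi\le G^2\varphi_{1-t}+F^2\varphi^2/\varphi_{1-t},\\
2\E[F(Z)F(Z+\sqrt t\xi)]=\E F(Z)^2+\int F^2\varphi_{1+t}-T_1.
\end{gather*}
Consequently, with $T_2=\int F^2(\varphi^2/\varphi_{1-t}-\varphi_{1+t})$,
\begin{equation}\label{key}
2\E[F(Z)\Gamma(r+Z)]\le(1-t)R-\E F(Z)^2+T_1+T_2.
\end{equation}

As a function of $t$, the difference $\varphi^2/\varphi_{1-t}-\varphi_{1+t}$ vanishes at $t=0$ together with its first derivative. On $[0,1/4]$ its second derivative is bounded by $e^{-\|z\|^2/4}$ times a constant depending only on $d$. Hence $|T_2|\le C'_dRt^2$.

For $T_1$, the Cauchy--Schwarz inequality along the segment gives
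\[
T_1\le t\int_0^1\E\int\{\xi'\nabla F(y)\}^2\,\varphi(y-u\sqrt t\xi)\,dy\,du.
\]
Because $\xi$ is symmetric, the density may be replaced by $\{\varphi(y-v)+\varphi(y+v)\}/2$ with $v=u\sqrt t\xi$. By Taylor's formula, this differs from $\varphi$ by at most $\frac12\|v\|^2\E|N^2-1|\le\|v\|^2$ in $L_1$. Therefore
\[
T_1\le t\,\E\|\nabla F(Z)\|^2+t^2\Lambda^2\E\|\xi\|^4\le t\Lambda^2+d(d+2)Rt^2.
\]

Let $C_d=C_d'+d(d+2)$ and $D=R-\Lambda^2$, and choose $t=D/(2C_dR)\le1/4$. The right side of (\ref{key}) is then at most $R-\E F(Z)^2-tD/2$. Since $\E F(Z)^2\le R$, for $0<\kappa<1$ we obtain
\begin{equation}\label{gain}
\E\{F(Z)+\kappa\Gamma(r+Z)\}^2\le R-\kappa tD/2+\kappa^2\|\Gamma\|_\infty^2.
\end{equation}
This bound does not depend on $r$, and it is below $R$ for small $\kappa$. $\blacksquare$

\head{Proof of Theorem 3} For $\sigma>0$, the map $u\mapsto\E\tau(|u+\sigma N|)$ is smooth and even, and all its derivatives grow at most polynomially. Its second derivative is the Gaussian convolution of a nonzero positive measure, so it is positive everywhere.

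Translation equivariance gives $L>0$. By Lemma A1(iii), $B(c)>V_0$ for $c\ne0$, and $B(c)\to\infty$ as $|c|\to\infty$. Since $B$ is finite and convex, it has a minimizer $c^*$. This proves the second equivalence. By Lemma A1(ii), it remains to show that $B^*>V_0$ implies $V<B^*$, with the lower bound in (\ref{gap}) in case (a). Write $\psi=a\tilde g_0$ and $c=ac^*$.

\medskip\noindent\textit{Case} (a). Apply the preceding proof to $\delta=\psi+c$, with $\Lambda=L$, $R=B^*$ and $D=B^*-V_0$. Lemma A1(iii) gives $c^2\le R$, so
\[
\|\Gamma\|_\infty\le L\sqrt{td}+|c|t\le2\sqrt{dRt}.
\]
With $\kappa=D/(16dR)$, inequality (\ref{gain}) yields $V\le R-D^3/(128\,d\,C_dR^2)$.

\medskip\noindent\textit{Case} (b). We construct an improving perturbation in four steps.

\medskip\noindent\textit{Step 1: Reduction.} By translation equivariance, after a rotation we have $\psi(x_0,y)=\sigma_0x_0+\chi(y)$, with $\sigma_0>0$, $y\in\R^m$ and $m=d-1$. The map $\chi$ is not linear, because $B^*>V_0$. It is linear on each chamber of a finite arrangement of hyperplanes through the origin.

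For the rest of the proof, $r$ and $Z$ are $m$-dimensional. Define $\ell(u)=\E\tau(|u+\sigma_0N|)$ and $F_r(z)=\chi(r+z)-\chi(r)+c$, and put
\[
R(r)=\E\ell(F_r(Z)),\qquad I_r(\gamma)=\E[\ell'(F_r(Z))\gamma(r+Z)].
\]
Note that $R(r)\le B^*$ and $|F_r(z)|\le|c|+L\|z\|$. For bounded $\gamma$, the quantity $I_r(\gamma)$ is bounded in $r$. The rule $\psi(x_0,y)+c-\kappa\gamma(y)$ has risk $R(r)-\kappa I_r(\gamma)+O(\kappa^2)$, uniformly in $r$. It therefore suffices to find a bounded $\gamma$ and $\epsilon>0$ such that, for every $r$,
\begin{equation}\label{alt}
R(r)\le B^*-\epsilon\quad\text{or}\quad I_r(\gamma)\ge\epsilon.
\end{equation}

\medskip\noindent\textit{Step 2: Points far from the kinks.} Call $r$ \emph{remote} if $\chi$ is linear on the open ball of radius $D_0$ about $r$. Its slope $q$ there is one of finitely many vectors, each with $\sigma_0^2+\|q\|^2\le L^2$. As $D_0\to\infty$, uniformly over remote $r$,
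\[
R(r)=\E\ell(q'Z+c)+o(1),\qquad I_r(c)=c\,\E\ell'(q'Z+c)+o(1).
\]
If $c=0$, the first leading term is at most $V_0<B^*$. If $c\ne0$, the second leading term is positive, because $\ell'$ is odd and strictly increasing. So we can fix $D_0$ and $\epsilon>0$ such that every remote $r$ satisfies
\begin{equation}\label{rem}
R(r)\le B^*-\epsilon\quad\text{or}\quad I_r(c)\ge2\epsilon.
\end{equation}

\medskip\noindent\textit{Step 3: A perturbation at the kinks.} Let $k$ be a smooth radial probability density supported in the unit ball. For $0<\eta\le1/2$ put $k_\eta=\eta^{-m}k(\cdot/\eta)$, and let $T$ be convolution with the Laplacian $\Delta k_\eta$. This operator is symmetric and annihilates affine maps. Moreover $\int|\Delta k_\eta(v)|\,\|v\|^j\,dv=O(\eta^{j-2})$.

Thus $|T\chi|=O(1/\eta)$, and $T\chi$ vanishes at distance more than $\eta$ from the hyperplanes. It follows that, uniformly in $r$ and $\eta$,
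\begin{equation}\label{slab}
\int e^{-\|z\|^2/4}\,|T\chi(r+z)|\,dz=O(1).
\end{equation}
Let $u_r=\ell'(F_r)\varphi$. For $\|v\|\le1$, Taylor expansion of $\ell'$ and $\varphi$ gives, uniformly in $r$ and $z$,
\begin{align*}
u_r(z+v)={}&u_r(z)+\ell'(F_r(z))\nabla\varphi(z)'v\\
&+\ell''(F_r(z))\varphi(z)\{F_r(z+v)-F_r(z)\}+O(\|v\|^2e^{-\|z\|^2/4}).
\end{align*}
Hence $Tu_r(z)=\ell''(F_r(z))\varphi(z)\,T\chi(r+z)+O(e^{-\|z\|^2/4})$.

Define the bounded map $\gamma_\eta=\eta\,T(T\chi)$. By symmetry of $T$ and (\ref{slab}), uniformly in $r$,
\begin{equation}\label{pos}
I_r(\gamma_\eta)=\eta\int\ell''(F_r(z))\,\varphi(z)\,\{T\chi(r+z)\}^2dz+O(\eta).
\end{equation}
The first term on the right is nonnegative.

\medskip\noindent\textit{Step 4: Points near the kinks.} We claim that this first term is at least some $c_1>0$, for all non-remote $r$ and all $\eta\le1/2$.

If $r$ is not remote, the ball of radius $D_0$ about $r$ contains a point $w_1$ of the common facet of two adjacent chambers on which $\chi$ has different slopes. The union $\mathcal C$ of the two closed chambers is a convex cone. On $\mathcal C$, the map $\chi$ is a linear map plus $b_0|\nu'y|$, where $b_0\ne0$ and $\nu$ is a unit normal to the facet.

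For each of the finitely many such facets, fix a point $w_0$ in it such that the ball of radius $2$ about $w_0$ lies in $\mathcal C$. A large multiple of a relative interior point will do. Since $\mathcal C$ is a convex cone, $w=w_0+w_1$ has the same property. On the unit ball about $w$,
\[
T\chi(y)=2b_0\eta^{-1}\bar k(\nu'y/\eta),
\]
where $\bar k$ is the one-dimensional marginal of $k$. So the integral of $\eta(T\chi)^2$ over this ball is bounded away from zero. Also $\|w-r\|\le D_0+\|w_0\|$, so $\ell''(F_r(z))\varphi(z)$ is bounded away from zero when $r+z$ lies in the ball. This proves the claim.

Choose $A_0>0$ with $A_0c_1\ge\sup_r|I_r(c)|+2\epsilon$. Then choose $\eta$ so that $A_0$ times the remainder in (\ref{pos}) is at most $\epsilon$ in absolute value. The map $\gamma=c+A_0\gamma_\eta$ satisfies (\ref{alt}), by (\ref{rem}) at remote points and by the claim at all other points. $\blacksquare$

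\head{Proof of Corollary 1} (i) In these cases $\tilde g_0$ is a linear map plus a multiple of $|\nu'x|$ for some $\nu$. For $d=2$ this follows from $\tilde g_0(x)=x_2+\tilde g_0(x_1-x_2,0)$. After standardizing and rotating, the error of the plug-in rule is
\[
\sigma_0N'+\chi(r_1+N)-\chi(r_1).
\]
Here $N'$ is an independent copy of $N$, the map $\chi$ has Lipschitz constant $\sigma_1$, and $\sigma_0^2+\sigma_1^2=L^2$. The map $u\mapsto\E\tau(|u+\sigma_0N'|)$ is even and nondecreasing in $|u|$. Hence $B(0)\le\E\tau(|\sigma_1N+\sigma_0N'|)=V_0$, and Lemma A1(ii) applies.

(ii) Label three of the indices in question $1,2,3$. Then $V_0=\E\tau(a|Z_1|)$. Set $r_1=r_2=r_3=0$ and send the other entries of $r$ to $-\infty$. This gives $B(0)\ge\E\tau(a|\max_{i\le3}Z_i|)$.

Three linearly independent vectors of equal length lie on a circle, whose center is the nonzero projection of the origin onto their affine plane. So we may write
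\[
aZ_i=\sigma_0N+\varrho\cos(\Theta-\vartheta_i),\qquad i=1,2,3.
\]
Here $\sigma_0>0$, the angles $\vartheta_i$ are distinct, and the variables $N$, $\varrho>0$ and $\Theta$ are independent, with $\Theta$ uniform on the circle. The maximum is $\sigma_0N+\varrho\cos\Theta^*$, where $\Theta^*$ is the angular distance from $\Theta$ to the nearest $\vartheta_i$.

Let $\alpha_1,\alpha_2,\alpha_3$ be the lengths of the three arcs, which sum to $2\pi$. For $0<t<\pi/2$,
\begin{align*}
P\{|\cos\Theta^*|<\cos t\}&=\frac1\pi\sum_i\big(\min\{\alpha_i/2,\pi-t\}-t\big)_+\\
&\le\frac{\pi-2t}{\pi}=P\{|\cos\Theta|<\cos t\}.
\end{align*}
Indeed, each summand is at most $\pi-2t$, and if two or more are positive, their sum is at most $\sum_i\alpha_i/2-2t$. For small $t$ the sum equals $\pi-3t$, so the inequality is strict.

Since $\E\tau(|u+\sigma_0N|)$ is strictly increasing in $|u|$, we conclude that $B(0)>V_0$. Now apply Theorem 3(b). $\blacksquare$

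\head{Proof of Theorem 5} (i) Let $\psi=a\tilde g_0$, and let a rule have maximal risk $R<\infty$. Fix $0<t<1$. Let $\mu(r)$ be the mean of the rule when its argument has law $N(r,(1+t)I)$.

This law is the mixture of $N(r',I)$ over $r'\sim N(r,tI)$, so
\[
|\mu(r)-\E\psi(r+\sqrt tZ)|\le\sqrt R.
\]
Since $\int\varphi_{1+t}^2/\varphi=(1-t^2)^{-d/2}$, the Cauchy--Schwarz inequality also gives
\[
|\mu(r)-\psi(r)|\le\sqrt R\,(1-t^2)^{-d/4}.
\]
Combine the two bounds at the point $\sqrt t\,r$ and use homogeneity:
\[
|\E\psi(r+Z)-\psi(r)|\le t^{-1/2}\{1+(1-t^2)^{-d/4}\}\sqrt R.
\]
Take $t^2=2/(d+2)$. Then $(1-t^2)^{-d/4}\le e^{1/2}$, and $(1+e^{1/2})^2/\sqrt2<5$. Letting $R\downarrow V$, the squared bias of the plug-in rule is at most $5\sqrt{d+2}\,V$. Its variance is at most $L^2\le V$, by (F1) and Lemma A1(ii).

(ii) Here $\tilde g_0=g$. Let $k=d-1$. By (F1), $(\E g(Z))^2=(\E\|Z-\bar Z\|)^2\ge k-1$. By Lemma A1(iii) and the choice $r=0$,
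\[
B(c)\ge\max\{c^2,(\E g(Z)+c)^2\}\ge(d-2)/4.
\]

Now let $X=r+Z$, $\varrho=\|r-\bar r\|$ and $S=\|X-\bar X\|^2-k$. Consider the rule $\bar X+\sqrt{S_+}$. We have $\E(S-\varrho^2)^2=2k+4\varrho^2$, and
\[
(\sqrt{S_+}-\varrho)^2\le\min\{|S-\varrho^2|,\ (S-\varrho^2)^2/\varrho^2\}.
\]
Use the first bound if $\varrho^2\le\sqrt{2k}$, and the second otherwise. In both cases the expectation is at most $\sqrt{2k}+4$. The error $\bar Z$ is centered and independent of $S$, so it adds $1/d$ to the risk. $\blacksquare$

\head{Proof of Theorem 6} Here $\tilde g_0=\max$. Put
\[
w=(\lambda-s)/2,\qquad c_0=(\lambda+s)/2,\qquad\epsilon=s^{-1/2}.
\]
Since $s^2=\log\log d+\log2$, the first assertion reads $V^{1/p}=w+o(1)$. We use the classical facts that $m_d\equiv\E Z_{(1)}\le\lambda$ and $m_d=\lambda+o(1)$.

Let $X=r+Z$ and $Y=X_{(1)}-\E X_{(1)}$. By (F1), $Y$ has Gaussian tails uniformly in $d$ and $r$. Also $|1+x|^p\le1+px+C_p(x^2+|x|^{p+2})$ for all $x$. Together with convexity in $u$, this shows that, as $v\to\infty$,
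\begin{equation}\label{conc}
\sup_{|u|\le v}\E|u+Y|^p\le v^p\{1+O(v^{-2})\}=(v+o(1))^p,
\end{equation}
uniformly in $d$ and $r$.

\medskip\noindent\textit{Step 1: The value of $B^*$.} The bias $\E X_{(1)}-\max(r)$ lies in $[0,m_d]$. So (\ref{conc}) gives $B(-m_d/2)^{1/p}\le m_d/2+o(1)$. Conversely, Lemma A1(iii), the choice $r=0$ and Jensen's inequality give $B(c)^{1/p}\ge\max\{|c|,|m_d+c|\}\ge m_d/2$.

\medskip\noindent\textit{Step 2: The lower bound for $V$.} Let $\mu=\lambda-s=2w$. Compare $P=N(0,I)$ with $P'=d^{-1}\sum_jN(\mu e_j,I)$, where $e_j$ is the $j$th unit vector. The target is $0$ under $P$ and $\mu$ under each component of $P'$. Define
\[
S=\frac1d\sum_je^{\mu X_j-\mu^2/2}\,1\{X_j\le\lambda\}\le\frac{dP'}{dP}.
\]
Under $P$ we have $\E S=\Phi(s)\ge1-1/(\lambda s)$, and for large $d$,
\[
\operatorname{Var}S\le d^{-1}e^{\mu^2}\bar\Phi(\lambda-2s)\le\frac{e^{-s^2}}{\lambda-2s}=O(\lambda^{-3}).
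\]
Therefore
\[
\int\min\{dP,dP'\}\ge\E\min\{1,S\}\ge\E S-\sqrt{\operatorname{Var}S}=1-o(1/\lambda).
\]
Every action $y$ satisfies $(|y|^p+|y-\mu|^p)/2\ge w^p$. Averaging the risks under $P$ and $P'$ gives $V\ge w^p\{1-o(1/\lambda)\}$, so $V^{1/p}\ge w-o(1)$.

\medskip\noindent\textit{Step 3: The risk of \textup{(\ref{gaprule})} when the gap is large.} By equivariance and symmetry, assume $r_1=0=\max(r)$. All bounds below are uniform over such $r$. Let $G=\{X_{(1)}-X_{(2)}>\epsilon\}$. The risk is
\begin{equation}\label{split}
\E[|X_{(1)}|^p;G]+\E[|X_{(1)}-c_0|^p;G^c].
\end{equation}
Since $X_{(1)}\ge Z_1$, the negative part of $X_{(1)}$ contributes $O(1)$ to the first term.

For the positive part, condition on the maximizing index $j$ and on all other coordinates. Then $X_{(1)}$ is $N(r_j,1)$ truncated below at $X_{(2)}$. Let $y=(X_{(2)})_+$ and $\omega=(X_{(1)}-y)_+$, so that $(X_{(1)})_+=y+\omega$. For $u\ge0$ we have $\bar\Phi(x+u)\le e^{-ux-u^2/2}\bar\Phi(x)$. As $r_j\le0$, the conditional probability of $\{\omega>u\}$ is at most $e^{-uy-u^2/2}$.

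On $G\cap\{y>0\}$ we have $\omega>\epsilon$. Thus the first term of (\ref{split}) is at most
\[
O(1)+2^p\sup_{y\ge0}y^pe^{-\epsilon y}=O(\epsilon^{-p})=o(\lambda^{p-1}).
\]

\medskip\noindent\textit{Step 4: The risk when the gap is small.} We know that $\E X_{(1)}\le\lambda$. If $\E X_{(1)}\ge s$, then $|\E X_{(1)}-c_0|\le w$, and (\ref{conc}) bounds the second term of (\ref{split}) by $(w+o(1))^p$.

Suppose instead that $\E X_{(1)}<s$. Then $\E(X_{(1)}-c_0)_+^p\le\E(Y-w)_+^p=o(1)$. Let $X^*=\max_{j\ge2}X_j$, which is independent of $X_1=Z_1$. On $G^c$ we have $X_1\le X^*+\epsilon$, and always $X_{(1)}\ge X^*$. Hence
\[
\E[(c_0-X_{(1)})_+^p;G^c]\le\sup_y\Phi(y+\epsilon)(c_0-y)_+^p.
\]
The ratio $\varphi/\Phi$ is decreasing. So for $y\le s-2\epsilon$, the logarithmic derivative of the function on the right is at least
\[
\varphi(s-\epsilon)-\frac pw=\frac{e^{\sqrt s-\epsilon^2/2}}{\lambda\sqrt{2\pi}}-\frac pw,
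\]
which is positive for large $d$. The supremum can therefore be restricted to $y\ge s-2\epsilon$, where it is at most $(w+2\epsilon)^p$.

In both cases the total risk is at most $(w+o(1))^p+o(\lambda^{p-1})=(w+o(1))^p$, which matches Step 2. $\blacksquare$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Andrews, I., T. Kitagawa, and A. McCloskey (2024). Inference on winners. \textit{Quarterly Journal of Economics} 139, 305--358.

Blumenthal, S., and A. Cohen (1968). Estimation of the larger translation parameter. \textit{Annals of Mathematical Statistics} 39, 502--516.

Boucheron, S., G. Lugosi, and P. Massart (2013). \textit{Concentration Inequalities}. Oxford University Press.

Cai, T. T., and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Annals of Statistics} 39, 1012--1041.

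Chernozhukov, V., S. Lee, and A. M. Rosen (2013). Intersection bounds: estimation and inference. \textit{Econometrica} 81, 667--737.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \textit{Annals of Statistics} 45, 923--958.

Cook, J. R., and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. \textit{Journal of the American Statistical Association} 89, 1314--1328.

Fang, Z. (2014). Optimal plug-in estimators of directionally differentiable functionals. Working paper, UC San Diego.

H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \textit{Proceedings of the Sixth Berkeley Symposium} 1, 175--194.

Hirano, K., and J. R. Porter (2012). Impossibility results for nondifferentiable functionals. \textit{Econometrica} 80, 1769--1790.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \textit{Mathematical Methods of Statistics} 6, 47--69.

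Le Cam, L. (1986). \textit{Asymptotic Methods in Statistical Decision Theory}. Springer.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields} 113, 221--253.

Ponomarev, K. (2022). Efficient estimation of directionally differentiable functionals. Working paper.

Shi, K., and R. F. Barber (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

Song, K. (2014a). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. \textit{Journal of Multivariate Analysis} 125, 136--158. arXiv:1403.2022.

Song, K. (2014b). Minimax estimation of nonregular parameters and discontinuity in minimax risk. \textit{Advances in Econometrics} 33. arXiv:1403.2434.

Strasser, H. (1985). \textit{Mathematical Theory of Statistics}. De Gruyter.

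Takatsu, K., and A. K. Kuchibhotla (2024). Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.

van der Vaart, A. W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.
\par}

\end{document}
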